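\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Integrated conditional moment tests at the detection boundary: multiple-index models in diverging dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive-to-model integrated conditional moment test of Tan and Zhu checks a parametric multiple-index regression with $p=o(n^{1/3}/\log n)$ covariates. Its root-$n$ local power is confined to departures that are visible from the indices of the null model. We determine how small a general multiple-index departure can be and still be detected. First, we construct a bootstrap test with the same limiting null distribution and the same root-$n$ local power, which is valid for sub-Gaussian covariates when $p=o(n^{1-1/s})$ and the link has $s$ bounded derivatives. It detects every regular multiple-index departure that is slightly larger in order than $\sqrt{p/n}$. Second, for Gaussian covariates we prove that a departure of fixed shape in unknown directions has one of exactly three detection rates: $n^{-1/2}$, $p^{1/4}n^{-1/2}$ or $p^{1/2}n^{-1/2}$. Our statistics attain all three. Third, in the last case we find the exact constant of the boundary. The test attains it without knowing the shape of the departure, its number of indices, the covariance matrix or the error variance.
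\end{abstract}

\section{Introduction}

The integrated conditional moment (ICM) test of Bierens (1982) checks a regression model by integrating the squared Fourier transform of the residuals. This paper asks what a test of this kind can detect, and what no test can detect, when the number $p$ of covariates grows with the sample size $n$.

The null hypothesis is the parametric multiple-index model
\begin{equation}\label{null}
H_0:\quad Y=g(\beta_0^\top X,\vartheta_0)+\varepsilon,\qquad E(\varepsilon|X)=0 .
\end{equation}
Here $X\in\R^p$, the link $g$ is known, $\beta_0\in\R^{p\times d}$ and $\vartheta_0\in\R^l$ are unknown, and $d,l$ are fixed. We observe $n$ independent copies of $(X,Y)$. No sparsity is assumed.

For fixed $p$ there are local smoothing tests (H\"ardle and Mammen 1993; Zheng 1996), tests based on empirical processes (Bierens and Ploberger 1997; Stute 1997), and tests that adapt to the model through dimension reduction (Guo, Wang and Zhu 2016). Tan and Zhu (2019a) treated single-index models with diverging $p$. For model \eqref{null}, Tan and Zhu (2019b) showed that the ICM test degenerates, and repaired it by projecting $X$ on the fitted indices and on an estimated central subspace. Under $(p\log n)^3/n\to0$ they obtained the null limit of the resulting statistic $AICM_n$, its limit under root-$n$ alternatives, and the validity of the wild bootstrap (their Theorems 4.1, 4.4 and 5.1). A later version of their paper requires $p^3\log n/n\to0$. Tan, Guo and Zhu (2022) and Hu, Li and Xia (2026) cover general parametric models, still with exponent $1/3$. Liang et al.\ (to appear) use sample splitting and studentization. Jankov\'a et al.\ (2020) and Tan, Tang and Zhu (2026) allow $p>n$ for sparse models.

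A root-$n$ power statement is informative only if the drift in the limit is not zero. A simple example shows what this leaves out. Let $X\sim N(0,I_p)$, $U=\beta_0^\top X$ and $V=\gamma^\top X$, with $\beta_0,\gamma$ unknown orthonormal vectors. We test linearity against
\[
Y=\vartheta_0+U+r_nG+\varepsilon,\qquad G=U^2-1,\quad G=UV\quad\text{or}\quad G=V^2-1 .
\]
Under local alternatives the dimension reduction step of $AICM_n$ recovers only $\beta_0$. In the last two cases $E(G|U)=0$, and both functions $L_{n1},L_{n2}$ in Theorem 4.4 of Tan and Zhu (2019b) vanish. The drift in part (3) of that theorem is then zero, and the proof of part (2) yields the constant zero. Thus an omitted interaction or an omitted quadratic term is not covered. We shall see that no test has root-$n$ power against these departures uniformly in $\gamma$.

Our purpose is to replace that theorem by a complete description. Let $X$ be Gaussian, $U=\beta_0^\top X$, and let $V\sim N(0,I_q)$ collect $q$ further unknown indices, independent of $U$. Let the departure $r_nG(U,V)$ be orthogonal to the scores of the model, and let the conditional error variance be at most $\sigma^2$. We prove that the detection boundary is
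\begin{equation}\label{boundary}
\begin{array}{ll}
r_n\asymp n^{-1/2}&\text{if } E(G|U)\ne0,\\[2pt]
r_n\asymp p^{1/4}n^{-1/2}&\text{if } E(G|U)=0,\ E(GV|U)\ne0,\\[2pt]
r_n\sim\sigma\sqrt{\lambda_G\,p/n}\qquad&\text{if } E(G|U)=0,\ E(GV|U)=0 .
\end{array}
\end{equation}
The constant is
\begin{equation}\label{lambda}
\lambda_G=\inf_{0\preceq Q\prec I_q,\ \xi(Q)>0}\frac{\Psi(Q)}{\xi(Q)},\qquad
\Psi(Q)=-\log\det(I_q-Q)-\tr Q,
\end{equation}
where $\xi(Q)=E\{G(U,V)G(U,V')\}$, and $V,V'$ are jointly Gaussian standard vectors, independent of $U$, with $E(VV'^\top)=Q$. One test, which is not told $G$, $q$, $\sigma$ or the covariance of $X$, attains the three lines of \eqref{boundary}, the second up to a factor that may diverge arbitrarily slowly.

This gain costs neither size nor root-$n$ power. For general sub-Gaussian covariates the test has asymptotic size $\alpha$ and the limiting local power function of $AICM_n$. These conclusions hold for $p=o(n^{1-1/s})$ if $g$ has $s\ge2$ bounded derivatives, for instance for $p=o(n^{2/3})$ with three derivatives. No assumption on a central subspace is needed.

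Several parts of the answer have relatives outside model checking. The rate $p^{1/4}n^{-1/2}$ is that of detecting a dense linear signal (Ingster, Tsybakov and Verzelen 2010). Classifying a function by its first nonzero Hermite coefficient, possibly given directions already found, is standard in work on learning index models (Ben Arous, Gheissari and Jagannath 2021; Abbe, Boix-Adser\`a and Misiakiewicz 2023). For recovery thresholds in these models see Damian et al.\ (2024), Troiani et al.\ (2025) and Defilippis et al.\ (2026). For $q=1$ and $\xi(Q)=Q^j$, \eqref{lambda} is the threshold of the spherical spiked tensor model (Jagannath, Lopatto and Miolane 2020; see also Perry, Wein and Bandeira 2020). We use the free energy formula of Chen, Mourrat and Xia (2022) for tensors of finite rank. To our knowledge, the boundary \eqref{boundary} for the composite hypothesis \eqref{null}, and a test that adapts to it, are new.

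Section 2 deals with estimation and constructs the residuals. Section 3 defines the statistics. Section 4 gives their asymptotic properties and the matching lower bounds; Theorems \ref{upper} and \ref{lower} are the main results. Section 5 treats the bootstrap and the combined test. Sections 6 and 7 contain examples and discussion. All proofs are in the Appendix.

\section{Parametric estimation}

Write $\theta=(\beta,\vartheta)$ as a vector in $\R^m$, $m=pd+l$. Let $A(x)$ be the matrix with $A(x)\theta=(\beta^\top x,\vartheta)$, and put $g(\theta,x)=g(A(x)\theta)$. Its gradient in $\theta$ is $g'(\theta,x)$, and $g_0'(x)=g'(\theta_0,x)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\|h\|_r=\{E\|h(X)\|^r\}^{1/r}$. A function $h$ is identified with the vector of its values $h(X_j)$ on the part of the sample under discussion. Always $\varepsilon=Y-E(Y|X)$.

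The letters $c,C$ denote positive constants free of $n$. The law of $(X,Y)$ may change with $n$ in any way that the conditions allow, so the limits below are uniform over such laws.

\medskip
(A1). $E\exp\{(v^\top X)^2/C\}\le2$ for all unit vectors $v$, and $E(\varepsilon^4|X)\le C$.

(A2). There are an integer $s\ge2$ and a fixed compact convex set $\mathcal V\subset\R^l$ such that $g$ is $s$ times continuously differentiable, with derivatives of orders $1,\dots,s$ bounded on $\R^d\times\mathcal V$. The parameter set $\Theta\subset\R^{p\times d}\times\mathcal V$ is compact, and $\|\theta\|\le C$ on $\Theta$. Moreover $p\to\infty$ and $p=o(n^{1-1/s})$.

(A3). $\theta_0\in\Theta$, and $\|g(\theta,\cdot)-g(\theta_0,\cdot)\|_2\ge c\|\theta-\theta_0\|$ on $\Theta$. The eigenvalues of $\Sigma=E(g_0'g_0'^\top)$ and of $\beta_0^\top\beta_0$ are at least $c$.

\medskip
The errors may be heteroscedastic in an arbitrary way. These conditions neither contain nor are contained in those of Tan and Zhu (2019b), who put their sub-Gaussian condition on the Hessian of the loss and also need the conditions of sufficient dimension reduction.

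We treat the null hypothesis together with the alternatives
\begin{equation}\label{local}
H_{1n}:\quad E(Y|X)=g(\theta_0,X)+r_nG_n(X),
\end{equation}
where $0\le r_n\to0$, $\|G_n\|_4\le C$ and $r_n\|E(G_ng_0')\|=O(n^{-1/2})$. The null is the case $r_n=0$. The last requirement is automatic if $r_n=O(n^{-1/2})$. For larger $r_n$ it holds when $\theta_0$ is an interior minimizer of $E\{Y-g(\theta,X)\}^2$, since then $r_nE(G_ng_0')=0$.

\begin{theorem}\label{lse}
Assume (A1)--(A3) and $H_{1n}$. A least squares estimator over $\Theta$ computed from $N'\le n$ observations, with $p/N'\to0$, is within $O_p(\sqrt{p/N'})$ of $\theta_0$.
\end{theorem}

Plug-in residuals carry a quadratic error of order $p/n$, which exceeds $n^{-1/2}$ once $p\gg\sqrt n$. We remove it by inserting independent estimators into a Taylor polynomial. This device comes from functional estimation; see Koltchinskii and Li (2023) and Robins et al.\ (2008). Here it is applied recursively. Put
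\[
\tau_n=p/n^{1-1/s},\qquad k=\lceil n\tau_n^{1/4}\rceil,\qquad \delta_n=\sqrt{p/k}.
\]
A \emph{block} is a set of $k$ observations, and all blocks are disjoint. Let $\tilde\theta=(\tilde\beta,\tilde\vartheta)$ be the least squares estimator on a pilot block, and let $D(x)=g'(\tilde\theta,x)$. For estimators $\mathbf u=(u_1,\dots,u_{s-1})$ of $\Delta=\theta_0-\tilde\theta$, define
\begin{equation}\label{corrected}
\begin{split}
\cR(x;\mathbf u)&=\sum_{j=2}^{s-1}\frac1{j!}\nabla^jg(A(x)\tilde\theta)[A(x)u_1,\dots,A(x)u_j],\\
e_i&=Y_i-g(\tilde\theta,X_i)-\cR(X_i;\mathbf u).
\end{split}
\end{equation}
The estimator of depth $0$ is $u=0$. For an estimator of depth $\ell+1$, take $s-1$ estimators of depth $\ell$ built from different blocks, and regress $e_i$ on $D(X_i)$ by ordinary least squares on a new block. Inverses of singular matrices are Moore--Penrose inverses.

Build two separate collections of $s-1$ estimators of depth $s-2$. This uses a bounded number of blocks: one in all for $s=2$, and five for $s=3$. Divide the remaining observations into sets $\cI_1,\cI_2$ of equal size $N$, discarding one if necessary. Then $2N/n\to1$. Compute $e_i$ on $\cI_a$ with the $a$th collection. On $\cI=\cI_1\cup\cI_2$ let $\Pi$ be the block diagonal matrix formed by the hat matrices of the regressors $D(X_i)$ on $\cI_1$ and on $\cI_2$. Our residual vector is
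\[
\hat\eta=(I-\Pi)e .
\]
It behaves like the residual vector of a linear model. Let $\cX$ be the $\sigma$-field generated by the pilot block and all the covariates.

\begin{theorem}\label{resid}
Assume (A1)--(A3) and $H_{1n}$. Then $\hat\eta=(I-\Pi)(\varepsilon+r_nG_n+b+z)$, where $b$ is $\cX$-measurable, $E(z|\cX)=0$, and
\[
\|b\|=o_p(1+\sqrt n\,r_n),\qquad \|\Cov(z|\cX)\|_\op=o_p(1),\qquad \|b+z\|=O_p(\sqrt p\,n^{-1/(2s)}).
\]
Given $\cX$, the four restrictions of $\varepsilon$ and $z$ to $\cI_1$ and $\cI_2$ are independent.
\end{theorem}

\section{A version of the ICM test that adapts to the alternative}

\subsection{Moments based on the fitted indices}

Let $\cas=\cos+\sin$, and let $\varphi$ be a positive even probability density on $\R^{2d}$ with finite second moment. Put $\mathfrak B(\beta)=(\beta,\beta(\beta^\top\beta)^{-1/2})$ and
\[
\tilde w_t(x)=\cas\{t^\top\mathfrak B(\tilde\beta)^\top x\},\qquad w_t(x)=\cas\{t^\top\mathfrak B(\beta_0)^\top x\}.
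\]
The second half of $\mathfrak B$ is included only so that $w_t$ is the limiting weight of $AICM_n$ under the null. Define
\begin{align*}
T_{n0}&=\int\hat V_n(t)^2\varphi(t)\,dt,\qquad \hat V_n(t)=\frac1{\sqrt{2N}}\sum_{j\in\cI}\hat\eta_j\tilde w_t(X_j),\\
T_{n1}&=\frac1{N\sqrt p}\sum_{i\in\cI_1}\sum_{j\in\cI_2}\hat\eta_i\hat\eta_j\,X_i^\top X_j\int\tilde w_t(X_i)\tilde w_t(X_j)\varphi(t)\,dt .
\end{align*}
For standard normal $\varphi$ the last integral is $\exp\{-\|\mathfrak B(\tilde\beta)^\top(X_i-X_j)\|^2/2\}$, so both statistics have closed forms. The factor $X_i^\top X_j$, as in Zhong and Chen (2011), lets $T_{n1}$ see a term that is linear in a new index without estimating that index.

\subsection{Moments in unknown directions}

Let $\check\theta$ be the least squares estimator on $\cI_1$. In the manner of Bierens (1990), set
\[
T_{n2}=\sup_{\gamma\in\R^p}\frac{1}{(1+\|\gamma\|^2)\sqrt{Np}}\Big|\sum_{j\in\cI_2}\{Y_j-g(\check\theta,X_j)\}\exp(\mathrm i\gamma^\top X_j)\Big| .
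\]
This statistic gives consistency, and the rate $\sqrt{p/n}$, for general covariates.

To reach the exact constant we integrate over the directions on an exponential scale. Let $\tilde\Omega$ be the average of $X_iX_i^\top$ on the pilot block. From that block choose a $p\times(p-d)$ matrix $\tilde W$ with $\tilde W^\top\tilde\Omega\tilde W=I$ and $\tilde W^\top\tilde\Omega\tilde\beta=0$; take $\tilde W=0$ if $\tilde\Omega$ is singular. Let $\mathbb O_q$ be the set of $(p-d)\times q$ matrices with orthonormal columns, and $dO$ its uniform probability measure.

Put $J=\lceil\log p\rceil$. Let $\mathcal F_n$ consist of the functions $f(y)=\sum_{i=1}^Jc_i\cas(t_i^\top y)$ on $\R^{d+q}$, $1\le q\le J$, for which every $c_i$ and every coordinate of $t_i$ lies in $[-J,J]\cap2^{-J}\mathbb Z$. Then $|f|\le2J^2$ and $\log|\mathcal F_n|=O(J^3)$. Let $a=a(f,O)$ have entries
\[
a_j=\sqrt{p/n}\;f(\tilde\beta^\top X_j,\,O^\top\tilde W^\top X_j),\qquad j\in\cI,
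\]
and define
\[
T_{n3}=\frac Jp\max_{f\in\mathcal F_n}\log\int_{\mathbb O_q}1\Big\{\|\Pi a\|\le\frac{\sqrt p}{J^2}\Big\}
\exp\Big\{\sum_{j\in\cI}\Big(a_j\hat\eta_j-\frac12a_j^2\hat\eta_j^2\Big)\Big\}\,dO .
\]
Exponential averaging over an unidentified parameter is due to Andrews and Ploberger (1994). The exponent is self-normalized as in de la Pe\~na (1999), which makes knowledge of the error variance unnecessary. The indicator discards weights that are correlated with the scores, because for them the estimation error is as large as the signal we look for.

\section{Asymptotic properties of the test statistics}

\subsection{Limiting null distribution}

For a function $h$ let $h^\perp=h-g_0'^\top\Sigma^{-1}E(g_0'h)$, and put
\[
K_n(t,t')=E\{\varepsilon^2w_t^\perp(X)w_{t'}^\perp(X)\}.
\]
This is the covariance function in Theorem 4.1 of Tan and Zhu (2019b).

\begin{theorem}\label{nullthm}
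Assume (A1)--(A3) and $H_0$. Then $T_{n0}$, $T_{n1}$ and $T_{n2}$ are $O_p(1)$, and $\mathbb P(T_{n3}>1)\to0$. If $K_n\to K$ pointwise, then in distribution
\[
T_{n0}\longrightarrow\int V_\infty(t)^2\varphi(t)\,dt,
\]
where $V_\infty$ is a centred Gaussian process with covariance $K$.
\end{theorem}

\subsection{Behaviour under the alternative hypotheses}

Let $\|h\|_*=\sup_\gamma|E\{h(X)\exp(\mathrm i\gamma^\top X)\}|/(1+\|\gamma\|^2)$. We measure the departure by
\[
\mu_0^2=\int\{E(G_n^\perp w_t)\}^2\varphi(t)\,dt,\qquad
\mu_1^2=\int\|E(G_n^\perp w_tX)\|^2\varphi(t)\,dt,\qquad
\mu_2=\|G_n^\perp\|_* .
\]
Call a sequence of functions $F_n(B_n^\top x)$ a \emph{regular multiple-index sequence} if $B_n$ has bounded norm and a fixed number of columns, and the $F_n$ are equicontinuous on compact sets and bounded in absolute value by one polynomial.

\begin{theorem}\label{altthm}
Assume (A1) and (A2), and in parts (1)--(3) also (A3) and $H_{1n}$.

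(1) We have
\begin{gather*}
T_{n0}^{1/2}=\sqrt n\,r_n\{\mu_0+o_p(1)\}+O_p(1),\qquad
T_{n1}=\frac{nr_n^2}{2\sqrt p}\{\mu_1^2+o_p(1)\}+O_p(1),\\
T_{n2}=\sqrt{\frac n{2p}}\,r_n\{\mu_2+o(1)\}+O_p(1).
\end{gather*}

(2) Let $r_n=n^{-1/2}$, and let $K_n\to K$ and $E(G_n^\perp w_t)\to L(t)$ pointwise. Then $T_{n0}\to\int\{V_\infty(t)+L(t)\}^2\varphi(t)\,dt$ in distribution, and $\mathbb P(T_{n3}>1)\to0$.

(3) Let $G_n$ be a regular multiple-index sequence with $\liminf\|G_n\|_2>0$, and let $nr_n^2/p\to\infty$. Then $\mathbb P(T_{n2}\ge c\,r_n\sqrt{n/p})\to1$ for some $c>0$.

(4) Let $E(Y|X)$ be a regular multiple-index sequence with $\liminf_n\inf_{\theta\in\Theta}\|E(Y|X)-g(\theta,X)\|_2>0$. Then $\mathbb P(T_{n2}\ge c\sqrt{n/p})\to1$ for some $c>0$.
\end{theorem}

\subsection{The detection boundary}

We now show that none of the three scales in Theorem \ref{altthm}(1) can be improved. Put $U=\beta_0^\top X$, and let $V\sim N(0,I_q)$ be independent of $U$, with $q\ge1$ fixed.

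\medskip
(B1). $X\sim N(0,\Omega)$, and the eigenvalues of $\Omega$ lie in $[c,C]$. The matrix $\Gamma=\beta_0^\top\Omega\beta_0$ and the vector $\vartheta_0$ do not depend on $n$.

(B2). $E(\varepsilon^2|X)\le\sigma^2$ and $E(\varepsilon^4|X)\le C_0$, for fixed $\sigma>0$ and $C_0>\sigma^4$.

(B3). $G(U,V)$ is a fixed nonzero function with all moments finite. It is orthogonal to the finite-dimensional space $\mathcal T$ spanned by $\partial_jg(U,\vartheta_0)U_i$ and $\partial_jg(U,\vartheta_0)V_i$ for $j\le d$, and by $\partial_jg(U,\vartheta_0)$ for $j>d$.

\medskip
Let $\mathcal B=\{B\in\R^{p\times q}:B^\top\Omega B=I_q,\ B^\top\Omega\beta_0=0\}$, and let $\mathcal P_n(r)$ be the set of laws of the form
\[
Y=g(U,\vartheta_0)+rG(U,B^\top X)+\varepsilon,\qquad B\in\mathcal B,\quad E(\varepsilon|X)=0,\quad\varepsilon\text{ as in (B2)}.
\]
Since $E(X|U,B^\top X)$ is linear, a function $f$ is orthogonal to $\mathcal T$ exactly when
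\begin{equation}\label{orth}
E\{f(U,B^\top X)g_0'(X)\}=0\qquad\text{for all }B\in\mathcal B .
\end{equation}
So the orthogonality in (B3) is just the normal equation for $\theta_0$, and $\mathcal P_n(r_n)$ falls under $H_{1n}$ when $r_n\to0$.

Define the \emph{order} $\iota$ of $G$ to be $0$, $1$ or $2$ in the three cases of \eqref{boundary}. Expand $G(U,\cdot)$ in Hermite polynomials. Mehler's formula gives, for any $q\times q$ matrix $R$ with $\|R\|_\op\le1$,
\begin{equation}\label{mehler}
\xi(R)=\sum_{j\ge0}\langle M_j,R^{\otimes j}\rangle,\qquad M_j\succeq0,\qquad\sum_j\tr M_j=\|G\|_2^2 .
\end{equation}
Here $M_j$ is the second moment matrix of the $j$th normalized Hermite coefficient tensor, which is a function of $U$. We have $M_j=0$ for $j<\iota$, so $|\xi(R)|\le\|G\|_2^2\|R\|^\iota$. Also $\Psi(Q)\ge\|Q\|^2/2$ and $\xi(I_q/2)>0$. Hence $0<\lambda_G<\infty$ when $\iota=2$.

\begin{theorem}\label{upper}
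Assume (A1)--(A3), (B1)--(B3) and $r_n\to0$. The following limits hold in probability, uniformly over $\mathcal P_n(r_n)$.

(1) If $\iota=0$ and $nr_n^2\to\infty$, then $T_{n0}\to\infty$.

(2) If $\iota=1$ and $nr_n^2/\sqrt p\to\infty$, then $T_{n1}\to\infty$ at the rate $nr_n^2/\sqrt p$.

(3) If $\iota=2$ and $\liminf nr_n^2/(\sigma^2p)>\lambda_G$, then $T_{n3}\to\infty$.
\end{theorem}

For a test $\phi_n$ put $\alpha_n=\sup_{\mathcal P_n(0)}E\phi_n$ and $\pi_n=\inf_{\mathcal P_n(r_n)}E\phi_n$. In the next theorem the test may use $\theta_0$, $\Omega$, $G$, $\sigma$ and $r_n$.

\begin{theorem}\label{lower}
Assume (A1)--(A3) and (B1)--(B3), and let $\phi_n$ be any sequence of tests.

(1) If $nr_n^2=o(p^{\iota/2})$, then $\pi_n\le\alpha_n+o(1)$.

(2) Let $\iota=2$ and $\limsup nr_n^2/(\sigma^2p)<\lambda_G$. Then $\alpha_n\to0$ implies $\pi_n\to0$. If in addition $E\{G(VV^\top-I_q)|U\}=0$, then $\pi_n\le\alpha_n+o(1)$ whatever $\alpha_n$ is.
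\end{theorem}

Together with Theorem \ref{nullthm}, these two theorems prove \eqref{boundary}. For order two the transition is sharp. Above $\lambda_G$ the test $1\{T_{n3}>1\}$ has size tending to zero and power tending to one. Below $\lambda_G$ every test with size tending to zero has worst-case power tending to zero.

\section{Bootstrap approximation}

Only $T_{n0}$ needs a bootstrap critical value. Because the weights are projected off the scores, a multiplier bootstrap without refitting is available, as in Escanciano and Goh (2014). Let $\bar\eta_j$ be $Y_j-g(\tilde\theta,X_j)$ clipped to $[-\log n,\log n]$, and let $\zeta_j$ be standard normal variables independent of each other and of the data. Define $T_{n0}^*$ as $T_{n0}$ with $\hat\eta$ replaced by $(I-\Pi)(\zeta_j\bar\eta_j)_{j\in\cI}$. Let $c_{n\alpha}^*$ be its conditional upper $\alpha$ quantile, $0<\alpha<1$.

\begin{theorem}\label{boot}
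Assume (A1)--(A3) and $H_{1n}$. Then $c^*_{n\alpha}=O_p(1)$. If $K_n\to K$ pointwise, the conditional law of $T_{n0}^*$ converges weakly, in probability, to the law of $\int V_\infty^2\varphi$.
\end{theorem}

Choose $\kappa_n\to\infty$, as slowly as desired, with $\kappa_n=o(\sqrt{n/p})$. The combined test rejects $H_0$ when
\begin{equation}\label{test}
T_{n0}>c^*_{n\alpha}\quad\text{or}\quad\max(T_{n1},T_{n2})>\kappa_n\quad\text{or}\quad T_{n3}>1 .
\end{equation}
Adding rejection regions of vanishing null probability is the power enhancement principle of Fan, Liao and Yao (2015).

\begin{theorem}\label{final}
The test \eqref{test} has the following properties.

(1) Under (A1)--(A3) and $H_0$, if $\liminf\int K_n(t,t)\varphi(t)\,dt>0$, its rejection probability tends to $\alpha$.

(2) In the setting of Theorem \ref{altthm}(2) with $K\ne0$, its power tends to $\mathbb P\{\int(V_\infty+L)^2\varphi>c_\alpha\}$, where $c_\alpha$ is the upper $\alpha$ quantile of $\int V_\infty^2\varphi$.

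(3) Its power tends to one in the setting of Theorem \ref{altthm}(4), and in that of Theorem \ref{altthm}(3) if $nr_n^2/(\kappa_n^2p)\to\infty$.

(4) Its power tends to one uniformly over $\mathcal P_n(r_n)$ in cases (1) and (3) of Theorem \ref{upper}, and in case (2) if $nr_n^2/(\kappa_n\sqrt p)\to\infty$.
\end{theorem}

\section{Examples}

Take the linear null model $g(u,\vartheta)=\vartheta+u$ with $\Gamma=1$. Then $\mathcal T$ is spanned by $1$, $U$ and the coordinates of $V$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcll}
\hline
$G$&order&$\xi(Q)$&boundary for $nr_n^2/\sigma^2$\\
\hline
$U^2-1$&0&$2$&$\asymp1$\\
$UV$&1&$Q$&$\asymp\sqrt p$\\
$V^2-1$&2&$2Q^2$&$p/4$\\
$e^V-e^{1/2}(1+V)$&2&$e(e^Q-1-Q)$&$p/e$\\
$V_1V_2$&2&$Q_{11}Q_{22}+Q_{12}^2$&$p$\\
$V^3-3V$&2&$6Q^3$&$\lambda_Gp$, $\lambda_G\approx0.243$\\
\hline
\end{tabular}
\end{center}

Rows three to five follow by comparing $\xi$ with $\Psi(Q)=\sum_{j\ge2}\tr Q^j/j$; the infimum is approached along $Q=tI_q$, $t\to0$. In the last row it is attained near $Q=0.645$.

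The simulation models $H_{13}$ and $H_{14}$ of Tan and Zhu (2019b) add $V^2$ and $e^V$ to a linear model without intercept. These departures have order zero only because their means are not zero. Once an intercept is fitted they become rows three and four.

\section{Discussions}

In diverging dimension, the rate at which a multiple-index departure can be detected is decided by two conditional moments, $E(G|U)$ and $E(GV|U)$. When both vanish, the problem is governed by a spiked tensor model whose coefficients are the Hermite coefficients of $G$.

The results have limits. Size, root-$n$ power and the upper bounds of Theorem \ref{altthm} hold for sub-Gaussian covariates, but optimality is proved for Gaussian covariates. It refers to the worst error law in (B2); a test that knew the error law might do better. We do not find exact constants for orders zero and one. The statistics $T_{n0}$ and $T_{n1}$ are explicit once the pilot is fitted, whereas we have no polynomial-time algorithm for $T_{n2}$ or $T_{n3}$. The tuning sequences were chosen for the proofs, and we make no claim about small samples.

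\section{Appendix}

For an index set $\cI'$ of size $N'$, let $P_{\cI'}$ be the sample mean over $\cI'$. Let $P$ be the expectation over a new observation, and put $A_i=A(X_i)$. The definition of $k$ gives, for large $n$,
\begin{equation}\label{rates}
k/n\to0,\qquad n\delta_n^{2s}\le\tau_n^{3s/4}\to0,\qquad \delta_n^2\le\frac nk\delta_n^2=\frac{np}{k^2}\le n^{-1/s}.
\end{equation}
By (A1), $\|A(X)v\|_r\le C_r\|v\|$ for every $r$. We begin with three lemmas.

\begin{lemma}\label{maximal}
Assume (A1). Let $\theta=(\beta,\vartheta)$ have any fixed number of columns in $\beta$ and of entries in $\vartheta$. Let $f_\theta=e\,F(X,A(X)\theta)$, where $e$ is a function of $(X,Y)$ and each $F(x,\cdot)$ is $M$-Lipschitz. If $T$ contains $\theta_1$ and lies within distance $\varrho$ of it, then
\[
E\sup_{\theta\in T}|(P_{\cI'}-P)(f_\theta-f_{\theta_1})|\le CM\varrho\|e\|_4\sqrt{p/N'} .
\]
\end{lemma}

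\noindent\textbf{Proof.} We use the vector contraction inequality of Maurer (2016). If $|\psi_i(\theta)-\psi_i(\theta')|\le\|\phi_i(\theta)-\phi_i(\theta')\|$, then $E\sup_\theta\sum_i\epsilon_i\psi_i(\theta)\le\sqrt2E\sup_\theta\sum_{i,j}\epsilon_{ij}\phi_{ij}(\theta)$ for independent random signs. Symmetrize, and apply it with $\psi_i=\pm(f_\theta-f_{\theta_1})(X_i,Y_i)$ and $\phi_i=Me_iA_i(\theta-\theta_1)$. The resulting bound is $CM\varrho\{E(e^2\|A(X)\|^2)/N'\}^{1/2}$, and $E\|A(X)\|^4\le Cp^2$. \hfill$\Box$

\medskip
For a random vector $S$, let $\cK(S)$ be the Kullback--Leibler divergence of the law of $S+Z$ from that of $Z$, where $Z$ is standard Gaussian and independent of $S$. For a continuous covariance kernel $\cC$ on $\mathbb O_q$ and a bounded function $h$, put
\[
\Xi(\cC,h)=E\log\int\exp\{\mathcal W(O)+h(O)-\cC(O,O)/2\}\,dO,
\]
where $\mathcal W$ is a centred Gaussian field with covariance $\cC$. If $S=S(O)$ with $O$ uniform, and $\cC(O,O')=\langle S(O),S(O')\rangle$, then writing out the likelihood ratio gives
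\begin{equation}\label{KXi}
\cK(S)=\int\Xi(\cC,\cC(\cdot,O^*))\,dO^* .
\end{equation}
The next lemma collects standard facts; for continuity properties such as (a), see Wu and Verd\'u (2012).

\begin{lemma}\label{channel}
(a) For sub-Gaussian vectors $S,S'$ on one probability space,
\[
\cK(S)\ge\|ES\|^2/2,\qquad|\cK(S)-\cK(S')|\le(\|S\|_2+\|S'\|_2)\|S-S'\|_2 .
\]
(b) $|\Xi(\cC,h)-\Xi(\cC',h')|\le\frac12\sup|\cC-\cC'|+\sup|h-h'|$.
\end{lemma}

\noindent\textbf{Proof.} (a) The first bound is the variational formula for the divergence with the test function $y\mapsto y^\top ES$. Let $S_t=S+t(S'-S)$, and let $f_t$ be the density of $Y_t=S_t+Z$ and $f_Z$ that of $Z$. Then $\partial_tf_t=-\mathrm{div}\{f_tE(S'-S|Y_t=\cdot)\}$ and $\nabla\log(f_t/f_Z)=E(S_t|Y_t=\cdot)$. Integration by parts gives $\frac d{dt}\cK(S_t)=E\langle E(S_t|Y_t),S'-S\rangle$. Apply the Cauchy--Schwarz inequality.

(b) The dependence on $h$ is clear. By Gaussian integration by parts, the derivative in $t$ of $\Xi(t\cC+(1-t)\cC',h)$ is $-\frac12E(\cC-\cC')(O_1,O_2)$. Here $O_1,O_2$ are drawn independently from the probability measure proportional to the integrand. \hfill$\Box$

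\begin{lemma}\label{free}
Let $\chi(R)=\sum_j\langle M_j,R^{\otimes j}\rangle$ with $M_j\succeq0$ and $\sum_j\tr M_j<\infty$. Put $\cC_\chi(O,O')=p\,\chi(O^\top O')$. Then $\Xi(\cC_\chi,\cC_\chi(\cdot,O^*))$ does not depend on $O^*$, and
\[
p^{-1}\,\Xi(\cC_\chi,\cC_\chi(\cdot,O^*))\longrightarrow\Phi(\chi):=\frac12\sup_{0\preceq Q\prec I_q}\{\chi(Q)-\Psi(Q)\}.
\]
\end{lemma}

\noindent\textbf{Proof.} The first claim follows from rotation invariance. By Lemma \ref{channel}(b) we may assume $M_j=0$ for $j>j_0$, and replace the factor $p$ by $\nu=p-d+1$.

Theorem 1.1 of Chen, Mourrat and Xia (2022) states the following. Let $\mathsf X$ be a random $\nu\times(q+1)$ matrix with $\|\mathsf X\|^2\le\nu(q+1)$, and let $\mathsf A$ be a fixed matrix with $(q+1)^{j_0}$ rows. For $t\ge0$ and $h\succeq0$, observe
\[
\big(\sqrt{2t/\nu^{j_0-1}}\;\mathsf X^{\otimes j_0}\mathsf A,\ \ \mathsf X\sqrt{2h}\big)
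\]
in additive standard Gaussian noise. Let $\nu F_\nu(t,h)$ be the log likelihood ratio against pure noise, evaluated at the observation. Suppose that (i) $EF_\nu(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and (ii) $E\sup|F_\nu-EF_\nu|^2\to0$ on every compact set. Then
\begin{equation}\label{cmx}
EF_\nu(t,0)\longrightarrow\sup_{\bar Q\succeq0}\inf_{h\succeq0}\big\{\psi(h)-\langle h,\bar Q\rangle+t\langle\mathsf A\mathsf A^\top,\bar Q^{\otimes j_0}\rangle\big\}.
\end{equation}

Take $\mathsf X=\sqrt\nu\,\mathrm{diag}(1,O)$ with $O$ uniform. Choose $\mathsf A\mathsf A^\top=\sum_jM_j\otimes(e_0e_0^\top)^{\otimes(j_0-j)}$, where $e_0$ is the first basis vector and $M_j$ acts on the other $q$ coordinates. At $(t,h)=(1/2,0)$ the signal has kernel $\nu\chi(O^\top O')$. By \eqref{KXi}, the limit we want is that of $EF_\nu(1/2,0)$.

For (i), write $O=Z(Z^\top Z)^{-1/2}$ with $Z$ a standard Gaussian matrix. Then $E\|\sqrt\nu O-Z\|^2\le E\|\nu I_q-Z^\top Z\|^2/\nu=O(1)$. By Lemma \ref{channel}(a), replacing $\sqrt\nu O$ by $Z$ changes $\nu EF_\nu(0,h)$ by $O(\sqrt\nu)$. The formula for the divergence between Gaussian laws now gives
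\[
\psi(h)=\tr h-\tfrac12\log\det(I_q+2h_1),
\]
where $h_1$ is the lower right $q\times q$ block of $h$.

For (ii), the conditional law of the function $F_\nu$ given $O$ does not depend on $O$, by rotation invariance. On a compact set $F_\nu(t,h)$ is an $O(\nu^{-1/2})$-Lipschitz function of the noise, so its variance is $O(1/\nu)$. As a function of $(\sqrt t,\sqrt h)$ it is Lipschitz with constant
\[
C\{1+\nu^{-1/2}\|Z'\|+\nu^{-1}\sup_O|\mathcal W(O)|\}.
\]
Here $Z'$ is the noise in the second component, and $\mathcal W$ has covariance $\nu\chi(O^\top O')$. The canonical metric of $\mathcal W$ is at most $C\sqrt\nu\|O-O'\|$, on a bounded set of dimension $O(\nu)$. Dudley's inequality shows that the Lipschitz constant is bounded in $L^2$. A finite net gives (ii).

It remains to evaluate \eqref{cmx}. Let $\bar Q$ have upper left entry $\bar q$ and lower right block $Q$. Block diagonal choices of $h$ show that $\inf_h\{\psi(h)-\langle h,\bar Q\rangle\}=-\infty$ unless $\bar q\le1$ and $Q\prec I_q$. In that case the infimum is at most
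\[
\inf_{h_1\succeq0}\{\langle h_1,I_q-Q\rangle-\tfrac12\log\det(I_q+2h_1)\}=-\Psi(Q)/2,
\]
the minimizer being given by $I_q+2h_1=(I_q-Q)^{-1}$. Also $\langle\mathsf A\mathsf A^\top,\bar Q^{\otimes j_0}\rangle=\sum_j\bar q^{\,j_0-j}\langle M_j,Q^{\otimes j}\rangle\le\chi(Q)$. Both bounds are equalities at $\bar Q=\mathrm{diag}(1,Q)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lse}.} Let $\hat\theta$ be the estimator. Put $h_\theta=g(\theta,\cdot)-g(\theta_0,\cdot)$, $e=Y-g(\theta_0,X)$ and $\epsilon=\sqrt{p/N'}$. Since $\|h_\theta\|_4\le C\|\theta-\theta_0\|$, (A3) and H\"older's inequality give
\[
P|h_\theta|\ge\|h_\theta\|_2^3/\|h_\theta\|_4^2\ge c_1\|\theta-\theta_0\| .
\]
Consider the shells $\Theta_j=\{\theta\in\Theta:2^j\epsilon\le\|\theta-\theta_0\|<2^{j+1}\epsilon\}$, $j\ge0$. At most $C\log(1/\epsilon)$ of them are nonempty. By Lemma \ref{maximal} and Markov's inequality, $P_{\cI'}|h_\theta|\ge c_1\|\theta-\theta_0\|/2$ on all shells, except with probability $C\epsilon\log(1/\epsilon)\to0$.

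On this event, $\hat\theta\in\Theta_j$ implies
\[
c_1^2\|\hat\theta-\theta_0\|^2/4\le P_{\cI'}h_{\hat\theta}^2\le2P_{\cI'}(eh_{\hat\theta}).
\]
By Taylor's formula and \eqref{local}, $|P(eh_\theta)|\le Cn^{-1/2}\|\theta-\theta_0\|+Cr_n\|\theta-\theta_0\|^2$. So for large $j$ and $n$ we must have $\sup_{\Theta_j}|(P_{\cI'}-P)(eh_\theta)|\ge c4^j\epsilon^2$. By Lemma \ref{maximal} this has probability at most $C2^{-j}$. Summing over large $j$ finishes the proof. \hfill$\Box$

\medskip
In particular $\|\Delta\|=O_p(\delta_n)$. Given the pilot block, $D(X)$ is sub-Gaussian and $\|v^\top(D-g_0')\|_2\le C\|v\|\|\Delta\|$. The second moment matrix of a sub-Gaussian vector in $\R^m$ is estimated from $N'\ge m$ observations with operator norm error $O_p(\sqrt{m/N'})$ (Vershynin 2012, Remark 5.40). Let $\cI'$ be $\cI_1$, $\cI_2$ or a block other than the pilot, and let $\mathbf D$ have rows $D(X_i)^\top$, $i\in\cI'$. It follows that
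\begin{equation}\label{design}
\mathbb P\{\lambda_{\min}(\mathbf D^\top\mathbf D)\ge cN'\}\to1,\qquad\Big\|\sum_{i\in\cI'}A_i^\top A_i\Big\|_\op=O_p(N').
\end{equation}
Also $\max_i\|A_i\|^2=O_p(p\log n)$. For a nonrandom function $h$, a mean and variance calculation gives
\begin{equation}\label{score}
E\{\|P_{\cI'}(Dh)-P(g_0'h)\|^2\mid\text{pilot}\}\le C\|h\|_4^2(\|\Delta\|^2+p/N').
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{resid}.} Put $\omega_n=n^{-1/2}+r_n\delta_n=O(\delta_n)$. We show by induction that an estimator $u$ of depth $\ell\le s-2$, with $\bar u=E(u|\cX)$, satisfies
\begin{equation}\label{induct}
\|\bar u-\Delta\|=O_p(\delta_n^{\ell+1}+\omega_n),\qquad\|\Cov(u|\cX)\|_\op=O_p(1/k).
\end{equation}
This is clear for $\ell=0$. Suppose it holds for $u_1,\dots,u_{s-1}$. Then $\|\bar u_j\|$ and $\|u_j\|$ are $O_p(\delta_n)$. Form the vector $e$ of \eqref{corrected} on a new set $\cI'$ with $k\le N'\le n$. By Taylor's formula,
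\[
e=\mathbf D\Delta+\varepsilon+r_nG_n+b+z,
\]
where
\[
b_i=\varrho_i+\cR(X_i;\Delta,\dots,\Delta)-\cR(X_i;\bar{\mathbf u}),\qquad z_i=\cR(X_i;\bar{\mathbf u})-\cR(X_i;\mathbf u),
\]
and $|\varrho_i|\le C\|A_i\Delta\|^s$. Given $\cX$ the $u_j$ are independent, and each term of $\cR$ is multilinear. Hence $E(z|\cX)=0$.

The vectors $\Delta$, $u_j$ and $\bar u_j$ are independent of the covariates in $\cI'$. Replace $\Delta$ by $\bar u_j$ in one argument at a time, and use H\"older's inequality and (A1). This gives
\begin{equation}\label{bias}
\|b\|=O_p\{\sqrt{N'}(\delta_n^{\ell+2}+\delta_n\omega_n)\},\qquad\|b+z\|=O_p(\sqrt{N'}\delta_n^2).
\end{equation}
By the same independence and \eqref{induct},
\[
\Upsilon:=\max_{i,j}E(\|A_iu_j\|^2|\cX)\le\max_{i,j}\|A_i\bar u_j\|^2+O_p(1/k)\max_i\|A_i\|^2=O_p(\delta_n^2\log n)=o_p(1).
\]
Fix $v\in\R^{N'}$. As a function of $u_h$, $h\le j$, the term of degree $j$ in $\sum_iv_i\cR(X_i;\mathbf u)$ equals $u_h^\top\sum_iv_iA_i^\top y_i$. Here $y_i$ does not involve $u_h$, and $\|y_i\|\le C\prod_{h'\le j,\,h'\ne h}\|A_iu_{h'}\|$. Moreover
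\[
\Big\|\sum_iv_iA_i^\top y_i\Big\|^2\le\Big\|\sum_iA_i^\top A_i\Big\|_\op\sum_iv_i^2\|y_i\|^2 .
\]
By the Efron--Stein inequality, the conditional variance of this term is at most $O_p(N'/k)\Upsilon^{j-1}\|v\|^2$, uniformly in $v$. Since $j\ge2$, \eqref{rates} yields
\begin{equation}\label{covz}
\|\Cov(z|\cX)\|_\op=O_p\{(n/k)\delta_n^2\log n\}=o_p(1).
\end{equation}

If $\cI'$ is a block, then with probability tending to one the next estimator satisfies
\[
u-\Delta=(\mathbf D^\top\mathbf D)^{-1}\mathbf D^\top(\varepsilon+r_nG_n+b+z).
\]
The matrix in front has norm $O_p(k^{-1/2})$. By \eqref{score} and \eqref{local}, $r_n\|P_{\cI'}(DG_n)\|=O_p(\omega_n)$. So \eqref{bias} and \eqref{covz} give \eqref{induct} at depth $\ell+1$.

Finally take $\ell=s-2$ and $\cI'=\cI_a$. The matrix $I-\Pi$ removes $\mathbf D\Delta$. The three bounds follow from \eqref{bias}, \eqref{covz} and \eqref{rates}. The independence holds because the four vectors depend on disjoint sets of errors. \hfill$\Box$

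\medskip
\noindent\textbf{Proof of Theorems \ref{nullthm} and \ref{altthm}.} Except for Theorem \ref{altthm}(4), we work under $H_{1n}$.

\emph{Step 1: the projections.} On the event in \eqref{design}, every function $h$ satisfies
\begin{equation}\label{hat}
\|\Pi h\|^2\le CN\sum_{a=1}^2\|P_{\cI_a}(Dh)\|^2 .
\end{equation}
Let $h$ be nonrandom with $\|h\|_4\le C$, and put $v_h=\Sigma^{-1}P(g_0'h)$. Then $\|v_h\|\le C$, $\|h^\perp\|_4\le C$, and
\[
(I-\Pi)h-h^\perp=(I-\Pi)(g_0'-D)^\top v_h-\Pi h^\perp .
\]
By \eqref{score} and \eqref{hat}, on that event the squared norm of this vector is bounded by a variable whose mean given the pilot is at most $Cn(\|\Delta\|^2+p/N)$. Also $|\tilde w_t(x)-w_t(x)|\le2\|t\|\,\|\{\mathfrak B(\tilde\beta)-\mathfrak B(\beta_0)\}^\top x\|$, and $\|\mathfrak B(\tilde\beta)-\mathfrak B(\beta_0)\|=O_p(\delta_n)$. With $\hat w_t=(I-\Pi)\tilde w_t$ we conclude that
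\begin{equation}\label{proj}
\int\|\hat w_t-w_t^\perp\|^2\varphi(t)\,dt+\|(I-\Pi)G_n-G_n^\perp\|^2=O_p(n\delta_n^2).
\end{equation}

\emph{Step 2: $T_{n0}$.} We have $\hat V_n(t)=(2N)^{-1/2}\hat w_t^\top(\varepsilon+r_nG_n+b+z)$, where $\hat w_t$ is $\cX$-measurable and $\|\hat w_t\|^2\le4N$. The contribution of $b$ is at most $\sqrt2\|b\|$. That of $z$ has conditional variance at most $2\|\Cov(z|\cX)\|_\op$. In the other two terms replace $\hat w_t$ by $w_t^\perp$. By \eqref{proj}, this costs $O_p(\delta_n)$ for $\varepsilon$, by a conditional variance calculation. It costs $O_p(\sqrt n\,r_n\delta_n)$ for $G_n$, by the Cauchy--Schwarz inequality. Since $E(G_nw_t^\perp)=E(G_n^\perp w_t)$, we get in $L^2(\varphi)$
\[
\hat V_n(t)=V_n(t)+\sqrt n\,r_nE(G_n^\perp w_t)+o_p(1+\sqrt n\,r_n),\qquad V_n(t)=\frac1{\sqrt{2N}}\sum_{j\in\cI}\varepsilon_jw_t^\perp(X_j).
\]
The covariance $K_n$ of $V_n$ is bounded and Lipschitz, uniformly in $n$. This proves the expansion of $T_{n0}^{1/2}$.

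Suppose $K_n\to K$. The fourth moments of $\varepsilon w_t^\perp$ are bounded uniformly in $t$ and $n$. By Lyapunov's theorem, the coordinates of $V_n$ in an orthonormal basis of $L^2(\varphi)$ converge jointly to those of $V_\infty$. By dominated convergence their variances converge, and so does the sum $\int K_n(t,t)\varphi(t)\,dt$ of all the variances. The tails of the expansion are therefore uniformly small, and $V_n\to V_\infty$ in distribution in $L^2(\varphi)$. Both limit laws follow.

\emph{Step 3: $T_{n1}$.} Define $\mathcal L_a:\R^N\to L^2(\varphi;\R^p)$ by $(\mathcal L_av)(t)=N^{-1/2}\sum_{j\in\cI_a}v_j\tilde w_t(X_j)X_j$. By \eqref{design}, its operator norm is $O_p(1)$ and its Hilbert--Schmidt norm is $O_p(\sqrt p)$. We have $\sqrt p\,T_{n1}=\langle\bar S_1+S_1,\bar S_2+S_2\rangle$ with
\[
\bar S_a=\mathcal L_a(I-\Pi)(r_nG_n+b),\qquad S_a=\mathcal L_a(I-\Pi)(\varepsilon+z).
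\]
Given $\cX$, the $S_a$ are independent and centred. Their covariance operators have norm $O_p(1)$ and trace $O_p(p)$. Thus
\[
\sqrt p\,T_{n1}=\langle\bar S_1,\bar S_2\rangle+O_p(\|\bar S_1\|+\|\bar S_2\|+\sqrt p).
\]
As in \eqref{score}, $P_{\cI_a}(G_n^\perp\tilde w_tX)=E(G_n^\perp w_tX)+O_p(\delta_n)$ in $L^2(\varphi;\R^p)$, and $\mu_1\le C$. By \eqref{proj} and Theorem \ref{resid},
\[
\bar S_a=\sqrt N\,r_n\{E(G_n^\perp w_tX)+o_p(1)\}+o_p(1).
\]
The expansion of $T_{n1}$ follows, because $\sqrt n\,r_n\le\sqrt p+nr_n^2/\sqrt p$ and $p\to\infty$.

\emph{Step 4: $T_{n2}$.} Condition on $\cI_1$ and put $e=Y-g(\check\theta,X)$, so that $\|e\|_4\le C$. By Lemma \ref{maximal}, the expected supremum of $|(P_{\cI_2}-P)\{e\exp(\mathrm i\gamma^\top X)\}|$ over $\|\gamma\|\le2^j$ is at most $C2^j\sqrt{p/N}$. Summing over dyadic shells with weights $4^{-j}$ gives
\[
T_{n2}=\sqrt{N/p}\;\|E(Y|X)-g(\check\theta,X)\|_*+O_p(1).
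\]
This holds also in the setting of part (4). Under $H_{1n}$, Theorem \ref{lse} shows that the seminorm equals $r_n\|G_n\|_*+O_p(\sqrt{p/n})$. Since $r_n\|G_n-G_n^\perp\|_2=O(n^{-1/2})$, the expansion of $T_{n2}$ follows.

For any sequence $\theta_n\in\Theta$, the difference between a regular sequence and $g(\theta_n,\cdot)$ is regular. So parts (3) and (4) follow from this claim: a regular sequence $h_n=F_n(B_n^\top x)$ with $\|h_n\|_*\to0$ has $\|h_n\|_2\to0$. Along a subsequence, $F_n\to F$ locally uniformly and $B_n^\top X$ converges in law to some $Z$. All polynomials in $B_n^\top X$ are uniformly integrable. Hence $E\{F(Z)\exp(\mathrm it^\top Z)\}=0$ for all $t$. So $F(Z)=0$ almost surely, and $\|h_n\|_2^2\to EF(Z)^2=0$.

\emph{Step 5: $T_{n3}$.} Put $c_n=1+r_n\sqrt{n/p}$. We have
\[
\hat\eta-\varepsilon-r_nG_n=-\Pi(\varepsilon+r_nG_n)+(I-\Pi)(b+z).
\]
Since $\Pi$ has rank at most $2m$, $\|\Pi\varepsilon\|=O_p(\sqrt p)$. So $\|\Pi(\varepsilon+r_nG_n)\|$ and $\|\hat\eta-\varepsilon\|$ are $O_p(c_n\sqrt p)$, and $\|\hat\eta+\varepsilon\|=O_p(\sqrt n)$. Also $\max_j|a_j|\le2J^2\sqrt{p/n}$. Uniformly over all $(f,O)$ with $\|\Pi a\|\le\sqrt p/J^2$, we obtain
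\begin{align*}
|a^\top(\hat\eta-\varepsilon-r_nG_n)|&=O_p(c_np/J^2+J^2p\,n^{-1/(2s)}),\\
\Big|\sum_ja_j^2(\hat\eta_j^2-\varepsilon_j^2)\Big|&=O_p(c_nJ^4p\sqrt{p/n}).
\end{align*}
Hence, uniformly over these $(f,O)$,
\begin{equation}\label{exponent}
\sum_j\Big(a_j\hat\eta_j-\frac12a_j^2\hat\eta_j^2\Big)=a^\top(\varepsilon+r_nG_n)-\frac12\sum_ja_j^2\varepsilon_j^2+O_p(c_np/J^2).
\end{equation}
Define
\[
\Lambda_f(r)=\log\int\exp\Big\{a^\top(\varepsilon+rG_n)-\frac12\sum_ja_j^2\varepsilon_j^2\Big\}\,dO .
\]
For all real $x$, $\exp(x-x^2/2)\le1+x+C|x|^3$. Therefore $E\{\exp\Lambda_f(0)|\cX\}\le\exp(CJ^6p\sqrt{p/n})$. Markov's inequality and $\log|\mathcal F_n|=O(J^3)$ give
\begin{equation}\label{Lambda0}
\mathbb P\Big\{\max_{f\in\mathcal F_n}\Lambda_f(0)\le p/J^2\Big\}\to1 .
\end{equation}
If $r_n=O(n^{-1/2})$, then $c_n=O(1)$ and $\Lambda_f(r_n)-\Lambda_f(0)=O_p(J^2\sqrt p)$ uniformly in $f$. By \eqref{exponent} and \eqref{Lambda0}, the positive part of $T_{n3}$ is then $O_p(1/J)$. \hfill$\Box$

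\medskip
\noindent\textbf{Proof of Theorem \ref{upper}.} Take any sequence of laws in $\mathcal P_n(r_n)$. By \eqref{orth}, $G_n^\perp=G_n$.

For (1) and (2), note that $w_t(X)=\cas\{(t_1+Mt_2)^\top U\}$, where $M=(\beta_0^\top\beta_0)^{-1/2}$ stays in a compact set. For a nonzero integrable $h$, the integral
\[
\int\|E[h(U)\cas\{(t_1+Mt_2)^\top U\}]\|^2\varphi(t)\,dt
\]
is continuous in $M$. It is positive by the uniqueness of Fourier transforms. Taking $h=E(G|U)$ gives $\mu_0\ge c$ when $\iota=0$. Taking $h=E(GV|U)$ and using $\|B\|_\op\le C$ gives $\mu_1\ge c$ when $\iota=1$. Now apply Theorem \ref{altthm}(1).

For (3), fix $\lambda$ with $\lambda_G<\lambda<\liminf nr_n^2/(\sigma^2p)$, and put $r_*=\sigma\sqrt{\lambda p/n}$. Then $r_n\ge r_*$ for large $n$, and $\Phi(\lambda\xi)>0$.

\emph{Step 1: the choice of $f$.} The span of the functions $\cas(t^\top y)$ with dyadic $t$ is dense in $L^2(U,V)$. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So for $\epsilon\in(0,1)$ there is a finite combination $f^\circ$, orthogonal to $\mathcal T$, with $\|f^\circ-G\|_2\le\epsilon$. Round the coefficients of $\sqrt\lambda f^\circ/\sigma$. For large $n$ this gives $f_n\in\mathcal F_n$ within $C2^{-J}$ of that function in the supremum norm. The $f_n$ are bounded and Lipschitz uniformly in $n$. Write $f_O(x)=f_n(\tilde\beta^\top x,O^\top\tilde W^\top x)$, $a=a(f_n,O)$ and $\Lambda=\Lambda_{f_n}$.

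We have $\|\tilde\Omega-\Omega\|_\op=O_p(\delta_n)$, and hence $\|\tilde W\|_\op=O_p(1)$ and $\|\beta_0^\top\Omega\tilde W\|_\op=O_p(\delta_n)$. Put $W_1=\tilde W-\beta_0\Gamma^{-1}\beta_0^\top\Omega\tilde W$ and $W=W_1(W_1^\top\Omega W_1)^{-1/2}$. With probability tending to one,
\begin{equation}\label{white}
W^\top\Omega W=I,\qquad W^\top\Omega\beta_0=0,
\end{equation}
and $\|W-\tilde W\|_\op=O_p(\delta_n)$. By \eqref{white}, $\mathcal B=W\mathbb O_q$, so the true matrix is $B=WO^*$ for some $O^*$. Moreover
\begin{equation}\label{approx}
\sup_O\|f_O-(\sqrt\lambda/\sigma)f^\circ(U,O^\top W^\top X)\|_2=O_p(\delta_n+2^{-J}).
\end{equation}

\emph{Step 2: the indicator.} By \eqref{orth} and \eqref{approx}, $\sup_O\|P(Df_O)\|=O_p(\delta_n+2^{-J})$. For a unit vector $v$, clip $v^\top D$ at $\pm\log n$. The product of $f_O$ and the clipped variable is a $C\log n$-Lipschitz function of $(O^\top\tilde W^\top X,A(X)v)$. The clipping error $(|v^\top D|-\log n)_+$ is $C$-Lipschitz in $A(X)v$ and has mean $O(1/n)$. Lemma \ref{maximal}, applied to both given the pilot, yields
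\[
\sup_O\|(P_{\cI_a}-P)(Df_O)\|=O_p(\sqrt{p/n}\,\log n).
\]
By \eqref{hat}, $\sup_O\|\Pi a\|=o_p(\sqrt p/J^2)$. So with probability tending to one the indicator in $T_{n3}$ equals one for $f_n$ and all $O$. By \eqref{exponent},
\begin{equation}\label{T3}
T_{n3}\ge\frac Jp\Big\{\Lambda(r_n)-\frac{r_n}{r_*}O_p(p/J^2)\Big\}.
\end{equation}

\emph{Step 3: replacing the errors by Gaussian variables.} Condition on $\cX$, and let $\bar a=\sup_{j,O}|a_j|=O(\sqrt{p/n})$. In $\Lambda(r_*)$, replace the factors $\exp(a_j\varepsilon_j-a_j^2\varepsilon_j^2/2)$ one at a time by $\exp(\sigma a_jZ_j-\sigma^2a_j^2/2)$, with independent standard normal $Z_j$. At step $j$, let $\langle\cdot\rangle$ be the average over $O$ under the probability measure proportional to the integrand with that factor omitted. This measure is independent of $(\varepsilon_j,Z_j)$. For every real $y$,
\[
\log\langle\exp(a_jy-a_j^2y^2/2)\rangle=\langle a_j\rangle y-\tfrac12\langle a_j\rangle^2y^2+O(|\bar ay|^3).
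\]
For small $|\bar ay|$ this follows from $\exp(x-x^2/2)=1+x+O(|x|^3)$. Otherwise every term is $O(|\bar ay|^2)$. Next, the third derivative of $t\mapsto\log\langle\exp(t\sigma a_jZ_j-t^2\sigma^2a_j^2/2)\rangle$ on $[0,1]$ is at most $C\bar a^3(1+|Z_j|)^3$ in absolute value. Taylor's formula gives
\[
E_{Z_j}\log\langle\exp(\sigma a_jZ_j-\sigma^2a_j^2/2)\rangle=-\tfrac12\sigma^2\langle a_j\rangle^2+O(\bar a^3).
\]
Since $E(\varepsilon_j^2|\cX)\le\sigma^2$, each replacement raises the mean by at most $C\bar a^3$. In total this is $O(p\sqrt{p/n})=o(p)$.

Setting $\varepsilon_j$ to zero changes $\Lambda(r_*)$ by at most $\bar a|\varepsilon_j|+\bar a^2\varepsilon_j^2/2$. So the Efron--Stein inequality bounds its conditional variance by $Cp$. Therefore
\begin{equation}\label{lind}
\Lambda(r_*)\ge\Xi(\hat\cC,\hat h)-o_p(p),
\end{equation}
where
\[
\hat\cC(O,O')=\frac{\sigma^2p}n\sum_{j\in\cI}f_O(X_j)f_{O'}(X_j),\qquad
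\hat h(O)=\frac{\sigma\sqrt\lambda\,p}n\sum_{j\in\cI}f_O(X_j)G_n(X_j).
\]

\emph{Step 4: conclusion.} By Lemma \ref{maximal}, the two sample means in the last display differ from their expectations by $o_p(1)$, uniformly in $O,O'$. With \eqref{approx} this gives
\[
\sup|\hat\cC-\cC_{\lambda\xi}|+\sup|\hat h-\cC_{\lambda\xi}(\cdot,O^*)|\le p\{C\epsilon+o_p(1)\},
\]
where $C$ depends only on $\lambda$ and $\|G\|_2$. Choose $\epsilon$ small. By \eqref{lind} and Lemmas \ref{channel}(b) and \ref{free}, $\Lambda(r_*)\ge p\,\Phi(\lambda\xi)/2$ with probability tending to one. The function $\Lambda$ is convex, so
\[
\Lambda(r_n)\ge(r_n/r_*)\{\Lambda(r_*)-\Lambda(0)_+\}.
\]
By \eqref{Lambda0} and \eqref{T3}, $T_{n3}\ge J\,\Phi(\lambda\xi)/4$ with probability tending to one. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.} We may assume $r_n>0$. Put $\rho=r_n/\sigma$. In both parts $n\rho^2=O(p)$, so $\rho=O(n^{-1/(2s)})$.

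\emph{Step 1: the least favourable laws.} Let $\bar G=G\,1\{|G|\le\rho^{-1/2}\}$. Since $G$ has all moments, $\mathbb P(G\ne\bar G)$ and $\|G-\bar G\|_2$ are $o(1/n)$. Fix a nonrandom $W$ satisfying \eqref{white}. For a function $f$ on $\R^{d+q}$, now write $f_O(x)=f(\beta_0^\top x,O^\top W^\top x)$.

Let $Y=g(\theta_0,X)+\sigma y$ with $y=\pm1$. Under $\mathsf P_0$, let $y$ be a fair sign independent of $X$. This law is in $\mathcal P_n(0)$. Under $\mathsf P_O$, let $E(y|X)=\rho\bar G_O(X)$. Adding $r_n(G-\bar G)_O(X)$ to $Y$ turns $\mathsf P_O$ into a member of $\mathcal P_n(r_n)$ for large $n$. Indeed, the error $\sigma(y-\rho\bar G_O)$ has conditional variance at most $\sigma^2$ and is bounded by $\sigma(1+\rho^{1/2})$. This addition alters the sample with probability $o(1)$.

Let $\bar E$ be the expectation when $O$ is uniform and the sample is drawn from $\mathsf P_O$, and let $E_0$ refer to $\mathsf P_0$. Then $\pi_n\le\bar E\phi_n+o(1)$ and $E_0\phi_n\le\alpha_n$. The likelihood ratios are
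\[
L_O=\prod_{j=1}^n\{1+\rho y_j\bar G_O(X_j)\},\qquad L=\int L_O\,dO .
\]
With $R=O^\top O'$, uniformly in $O,O'$,
\begin{equation}\label{second}
E_0(L_OL_{O'})=\{1+\rho^2P(\bar G_O\bar G_{O'})\}^n\le\exp\{n\rho^2\xi(R)+o(1)\}.
\end{equation}
For independent uniform $O,O'$, the matrix $R$ has density proportional to $\det(I_q-R^\top R)^{(p-d-2q-1)/2}$ on $\{\|R\|_\op<1\}$ (Eaton 1989, Chapter 7). So the density of $\sqrt pR$ converges pointwise to the standard Gaussian density. It is at most
\begin{equation}\label{density}
C\exp\Big(-\frac{p-d-2q-1}{2p}\|x\|^2\Big).
\end{equation}

For part (1), $n\rho^2|\xi(R)|\le o(1)\|\sqrt pR\|^\iota$. By \eqref{second}, \eqref{density} and dominated convergence, $E_0L^2\le1+o(1)$. Hence $E_0|L-1|\to0$, which proves (1).

For part (2), pass to a subsequence along which $n\rho^2/p\to\lambda<\lambda_G$. Now $E_0L^2$ may diverge. We first show that the posterior overlap vanishes, and then restrict the second moment to small overlaps. Coja-Oghlan et al.\ (2018) made a similar passage from trivial overlaps to contiguity for random factor graphs.

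\emph{Step 2: the posterior overlap.} Under $\bar E$, let $O'$ be a draw from the posterior law of $O$. We claim that
\begin{equation}\label{overlap}
\bar E\|O^\top O'\|^2\to0 .
\end{equation}
Put $\epsilon=(1-\lambda/\lambda_G)/2$ and $\chi(R)=\lambda\xi(R)+\epsilon\|R\|^2$. This has the form required in Lemma \ref{free}, since $\|R\|^2=\langle\mathrm{vec}(I_q)\mathrm{vec}(I_q)^\top,R^{\otimes2}\rangle$. From $\lambda_G\xi(Q)\le\Psi(Q)$ and $\|Q\|^2\le2\Psi(Q)$ we get $\Phi(\chi)=0$.

Add to the sample the matrix $\sqrt{\epsilon p}\,OO^\top$ in standard Gaussian noise. Let $\mathcal D_n$ be the Kullback--Leibler divergence of the enlarged data from the law in which the sample follows $\mathsf P_0$ and the matrix is pure noise. By the chain rule and Lemma \ref{channel}(a),
\begin{equation}\label{side}
\mathcal D_n\ge\frac{\epsilon p}2\bar E\|\bar E(OO^\top|\text{sample})\|^2=\frac{\epsilon p}2\bar E\|O^\top O'\|^2 .
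\end{equation}

To bound $\mathcal D_n$ from above, replace the $y_j$ one at a time by $\rho\bar G_O(X_j)+Z_j$, with reference law $N(0,1)$. This is a form of channel universality (Krzakala, Xu and Zdeborov\'a 2016). At step $j$ apply the chain rule with the $j$th response last. Let $\mu$ be the conditional mean of $\rho\bar G_O(X_j)$ given all the other data, including all covariates. The binary response contributes the expectation of
\[
\tfrac12\{(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\}\le\mu^2/2+\mu^4 .
\]
By Lemma \ref{channel}(a), the Gaussian response contributes at least the expectation of $\mu^2/2$. Since $n\rho^4EG^4=o(p)$,
\[
\mathcal D_n\le E\,\cK(S_{\bar G})+o(p),\qquad S_f(O)=\big((\rho f_O(X_j))_{j\le n},\ \sqrt{\epsilon p}\,OO^\top\big).
\]
Here $\cK$ is computed with the covariates held fixed.

Take a bounded Lipschitz $f$ with $\|f-G\|_2\le\zeta<1$. By Lemma \ref{channel}(a) and the Cauchy--Schwarz inequality, $E|\cK(S_{\bar G})-\cK(S_f)|\le p\{C\zeta+o(1)\}$. By Lemma \ref{maximal},
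\[
E\sup_{O_1,O_2}|\langle S_f(O_1),S_f(O_2)\rangle-\cC_\chi(O_1,O_2)|\le p\{C\zeta+o(1)\}.
\]
In both bounds $C$ does not depend on $\zeta$. By \eqref{KXi} and Lemmas \ref{channel}(b) and \ref{free}, $\mathcal D_n\le p\{\Phi(\chi)+C\zeta+o(1)\}$. So $\mathcal D_n=o(p)$, and \eqref{side} gives \eqref{overlap}.

\emph{Step 3: the restricted second moment.} By the singular value decomposition, $R=R_1R_2^\top$ with $R_1R_1^\top=Q_1=(RR^\top)^{1/2}$ and $R_2R_2^\top=Q_2=(R^\top R)^{1/2}$. Then $\langle M_j,R^{\otimes j}\rangle=\langle M_j^{1/2}R_1^{\otimes j},M_j^{1/2}R_2^{\otimes j}\rangle$. By \eqref{mehler} and the Cauchy--Schwarz inequality, for $\|R\|<1$,
\begin{equation}\label{smallR}
\lambda_G\,\xi(R)\le\lambda_G\{\xi(Q_1)\xi(Q_2)\}^{1/2}\le\Psi(Q_1)\le\frac{\|R\|^2}{2(1-\|R\|)} .
\end{equation}
Fix $\eta>0$ with $\lambda/\lambda_G<1-\eta$. For the true $O$, put $L^\eta=\int1\{\|O^\top O'\|\le\eta\}L_{O'}\,dO'$. The ratio $L^\eta/L$ is the posterior probability that the overlap has norm at most $\eta$. By \eqref{overlap} it tends to one in probability. On the other hand, by \eqref{second},
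\begin{equation}\label{restricted}
\bar EL^\eta=\iint_{\|R\|\le\eta}E_0(L_OL_{O'})\,dO\,dO'\le\iint_{\|R\|\le\eta}\exp\{n\rho^2\xi(R)+o(1)\}\,dO\,dO' .
\end{equation}
This is bounded, by \eqref{smallR} and \eqref{density}. So $L$ is tight under the mixture. For every $M$,
\[
\bar E\phi_n\le ME_0\phi_n+\bar E\,1\{L>M\}.
\]
Hence $\alpha_n\to0$ implies $\pi_n\to0$.

Under the additional condition we have $M_2=0$, so $|\xi(R)|\le C\|R\|^3$. By dominated convergence, the right side of \eqref{restricted} tends to one. Thus $E_0\{L\min(L,2)\}=\bar E\min(L,2)\le1+o(1)$. For $x\ge0$ we have $x\min(x,2)-2x+1=\min\{(x-1)^2,1\}$, and $E_0L=1$. It follows that $L\to1$ in probability under $\mathsf P_0$. So $E_0|L-1|\to0$, and $\pi_n\le\alpha_n+o(1)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{boot}.} The statistic $T^*_{n0}$ is the squared norm in $L^2(\varphi)$ of $V_n^*(t)=(2N)^{-1/2}\sum_j\zeta_j\bar\eta_j\hat w_{tj}$. Put $V_n^\circ(t)=(2N)^{-1/2}\sum_j\zeta_j\varepsilon_jw_t^\perp(X_j)$. Given the data, the mean of $\|V_n^*-V_n^\circ\|^2$ is at most
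\[
\frac1N\int\Big\{(\log n)^2\|\hat w_t-w_t^\perp\|^2+\sum_{j\in\cI}(\bar\eta_j-\varepsilon_j)^2w_t^\perp(X_j)^2\Big\}\varphi(t)\,dt .
\]
The first term is $o_p(1)$ by \eqref{proj} and \eqref{rates}. Given the pilot,
\[
\|\bar\eta-\varepsilon\|_3\le C(r_n+\|\Delta\|)+\|\varepsilon\,1\{|\varepsilon|>\log n\}\|_3=o_p(1),
\]
and $\|w_t^\perp\|_6\le C$. So the second term is $o_p(1)$ by H\"older's inequality.

Given the data, $V_n^\circ$ is Gaussian with covariance $P_\cI(\varepsilon^2w_t^\perp w_{t'}^\perp)$. This has mean $K_n(t,t')$ and variance at most $C/n$, uniformly in $t,t'$. Hence the conditional mean of $T_{n0}^*$ is $O_p(1)$, and so is $c^*_{n\alpha}$. If $K_n\to K$, the conditional covariance converges in probability in $L^2(\varphi\otimes\varphi)$, and so does its trace. Weak convergence follows as in Step 2 of the proof of Theorem \ref{nullthm}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{final}.} In (1) and (2), the last two events in \eqref{test} have vanishing probability, by Theorems \ref{nullthm} and \ref{altthm}. The $K_n$ are uniformly bounded and Lipschitz. So every subsequence has a further one along which $K_n\to K$ pointwise, and $K\ne0$ by assumption. The distribution function of $\int V_\infty^2\varphi$ is then continuous and strictly increasing on $(0,\infty)$, and that of $\int(V_\infty+L)^2\varphi$ is continuous. By Theorem \ref{boot}, $c^*_{n\alpha}\to c_\alpha$ in probability. This proves (1) and (2). Parts (3) and (4) follow from Theorems \ref{altthm} and \ref{upper}, since $c^*_{n\alpha}=O_p(1)$ under $H_{1n}$ and $\kappa_n=o(\sqrt{n/p})$. \hfill$\Box$

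\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abbe, E., Boix-Adser\`a, E. and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{Proc. COLT}.
\item Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica} 62.
\item Ben Arous, G., Gheissari, R. and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22.
\item Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20.
\item Bierens, H. J. (1990). A consistent conditional moment test of functional form. \emph{Econometrica} 58.
\item Bierens, H. J. and Ploberger, W. (1997). Asymptotic theory of integrated conditional moment tests. \emph{Econometrica} 65.
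\item Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. \emph{Ann. H. Lebesgue} 5. arXiv:2104.05360.
\item Coja-Oghlan, A., Efthymiou, C., Jaafari, N., Kang, M. and Kapetanopoulos, T. (2018). Charting the replica symmetric phase. \emph{Comm. Math. Phys.} 359.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
\item Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
\item de la Pe\~na, V. H. (1999). A general class of exponential inequalities for martingales and ratios. \emph{Ann. Probab.} 27.
\item Eaton, M. L. (1989). \emph{Group Invariance Applications in Statistics}. IMS.
\item Escanciano, J. C. and Goh, S. C. (2014). Specification analysis of linear quantile models. \emph{J. Econometrics} 178.
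\item Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83.
\item Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. \emph{J. R. Stat. Soc. B} 78.
\item H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.} 21.
\item Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.
\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.
\item Jagannath, A., Lopatto, P. and Miolane, L. (2020). Statistical thresholds for tensor PCA. \emph{Ann. Appl. Probab.} 30.
\item Jankov\'a, J., Shah, R. D., B\"uhlmann, P. and Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. \emph{J. R. Stat. Soc. B} 82.
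\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Krzakala, F., Xu, J. and Zdeborov\'a, L. (2016). Mutual information in rank-one matrix estimation. \emph{IEEE Information Theory Workshop}.
\item Liang, F., Wang, C., Huang, J. and Zhu, L. (to appear). A conditionally studentized test for high-dimensional parametric regression via sample splitting. \emph{Statist. Sinica}, doi:10.5705/ss.202025.0183.
\item Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Proc. Algorithmic Learning Theory}.
\item Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
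\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.} 25.
\item Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.
\item Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.
\item Tan, F. and Zhu, L. (2019a). Adaptive-to-model checking for regressions with diverging number of predictors. \emph{Ann. Statist.} 47, 1960--1994.
\item Tan, F. and Zhu, L. (2019b). Integrated conditional moment test and beyond: when the number of covariates is divergent. arXiv:1905.08011; revised version in \emph{Biometrika} 109 (2022), 103--122. Theorem numbers refer to the preprint of May 2019.
\item Troiani, E., Dandi, Y., Defilippis, L., Zdeborov\'a, L., Loureiro, B. and Krzakala, F. (2025). Fundamental computational limits of weak learnability in high-dimensional multi-index models. \emph{Proc. AISTATS}.
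\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.
\item Wu, Y. and Verd\'u, S. (2012). Functional properties of minimum mean-square error and mutual information. \emph{IEEE Trans. Inform. Theory} 58.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics} 75.
\item Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. \emph{J. Amer. Statist. Assoc.} 106.
\end{list}}

\end{document}
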